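# Maxisets for Lipschitz rules: the price of stability in Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Autin's μ-thresholding rules are defined by a Lipschitz condition. We ask what such a condition costs when it is imposed in the Euclidean norm and all estimators are allowed to compete. For a Gaussian mean in any dimension and noise levels $\varepsilon<\sigma$, we prove that the quadratic risk of any estimator at level $\sigma$ is matched, at every value of the mean, by a $\sigma/(\sigma-\varepsilon)$-Lipschitz estimator at level $\varepsilon$. No smaller Lipschitz constant works in all dimensions. With twice this constant, the result holds for each loss of $\mathbb L_p$ type, $1\le p<\infty$, up to a factor depending only on $p$. Hence, in the white noise model with the Besov risk and doubling rates, the maxiset of any procedure is contained in that of an $L$-Lipschitz one, for any $L>2$ (any $L>1$ if $p=2$). In the same setting, the maxiset of any keep-or-kill procedure is contained in that of a μ-thresholding rule with a Euclidean Lipschitz condition and a threshold equal to any fixed multiple of the noise level. These are existence results.

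**Keywords** Besov risk · Complete class · Lipschitz estimators · Maximal space · Thresholding rules

**Mathematics Subject Classification** Primary 62G05 · Secondary 62C07 · 62G20

## 1 Introduction

The maxiset of a procedure is the set of functions that it estimates at a prescribed rate (Cohen et al. 2001; Kerkyacharian and Picard 2000). Autin (2008a) computed the maxisets of a large family of wavelet procedures, the μ-thresholding rules. Such a rule keeps the empirical coefficient $y_{jk}$ when a statistic $\mu_{jk}(y)$ exceeds a threshold of order $\varepsilon\sqrt{\log(1/\varepsilon)}$. The family is defined by a stability condition: the map $y\mapsto(\mu_{jk}(y))_{j,k}$ is 1-Lipschitz for the supremum norm. Later work compared tree rules, block rules and model selection rules, and identified the best members of several such families (Autin 2008b; Autin et al. 2010, 2011, 2014).

These comparisons do not say whether stability itself is a handicap. A procedure free to jump between distant models might reach functions that no stable procedure reaches. The obvious ways of regularizing it do not settle the matter. For parameters in a set of diameter $D$, Gaussian smoothing gives a Lipschitz bound of order $D/\varepsilon$, and the usual bound for a posterior mean is of order $D^2/\varepsilon^2$ (see for instance Wolf et al. 2026). Both blow up as $\varepsilon\to0$.

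We show that Euclidean stability can always be obtained by giving up a fixed fraction of the signal-to-noise ratio. For example, take any estimator of a Gaussian mean at noise level $2\varepsilon$. Some 2-Lipschitz estimator at level $\varepsilon$ has a quadratic risk which is no larger, at every value of the mean. Theorem 3.1 gives the optimal dimension-free Lipschitz constant for any two noise levels. With twice that constant, and a factor depending on $p$ in the risk, it also covers every loss of $\mathbb L_p$ type with $1\le p<\infty$. This second part is the harder one, because the norm of the loss is then unrelated to the norm of the constraint.

For the Besov risk and doubling rates, it follows that Lipschitz procedures with any fixed constant $L>2$ form a complete class in the maxiset sense (Corollary 3.1). Moreover, once Autin's condition is written in the Euclidean norm and the logarithm is removed from the threshold, μ-thresholding rules form a complete class among keep-or-kill procedures (Theorem 4.1).

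The closest result we know is deterministic. Cohen et al. (2022) proved that in Hilbert spaces Lipschitz encoders and decoders achieve the approximation rates given by entropy numbers. In statistics, Bellec (2018) and Celentano and Montanari (2022) established limitations of convex penalties, which in the sequence model produce 1-Lipschitz estimators. Chakraborty et al. (2026) studied minimax risks in particular problems under a different constraint, stability with respect to one data point. We know of no earlier comparison of Lipschitz estimators with all estimators that is pointwise and free of the dimension.

The tools are borrowed. The quadratic case uses the regularization of Moreau (1965). The general case uses the transport along the heat flow of Kim and Milman (2012), which is also the deterministic sampler of diffusion models (Song et al. 2021). We analyse it with the Hilbertian embedding of Schoenberg (1938) when $p\le2$. When $p>2$ we use the forward–backward martingale decomposition of Lyons and Zheng (1988), whose discrete form serves a similar purpose in Naor et al. (2006). The new point is that the mean velocity of this flow is nearly a Bayes estimator for all these losses at once.

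Section 2 introduces the model and the classes of rules. Section 3 contains the main theorem and its consequences for maxisets. Section 4 applies it to thresholding rules and to perturbed data.

## 2 Model and classes of estimators

### 2.1 Model

We observe $X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt)$ on $[0,1]$. In an orthonormal wavelet basis $(\psi_{jk})_{j\ge-1,k}$ of $\mathbb L_2([0,1])$, this amounts to observing

$$y_{jk}=\beta_{jk}+\varepsilon\xi_{jk},$$

where $f=\sum\beta_{jk}\psi_{jk}$ and the $\xi_{jk}$ are independent $\mathcal N(0,1)$ variables. For $1\le p<\infty$ put

$$\|f\|_{\mathcal B^0_{p,p}}^p=\sum_j2^{j(\frac p2-1)}\sum_k|\beta_{jk}|^p,\qquad \mathcal R_\varepsilon(\hat f,f)=\mathbb E\|\hat f-f\|^p_{\mathcal B^0_{p,p}} .$$

The unknown $f$ lies in $\mathbb L_2\cap\mathcal B^0_{p,p}$. An estimator is a measurable function of the data with values in $\mathcal B^0_{p,p}$, and a procedure is a family $\hat f=(\hat f_\varepsilon)_{\varepsilon>0}$ of estimators.

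A *doubling rate* is a positive nondecreasing function $\rho$ such that $\rho(2\varepsilon)/\rho(\varepsilon)$ stays bounded as $\varepsilon\to0$. The rates in Theorem 3.1 of Autin (2008a) are of this kind. The maxiset of $\hat f$ is

$$\mathrm{MS}(\hat f,\rho)=\Big\{f:\ \limsup_{\varepsilon\to0}\rho(\varepsilon)^{-1}\mathcal R_\varepsilon(\hat f_\varepsilon,f)<\infty\Big\}.$$

Throughout, $|\cdot|$ is the Euclidean norm. We write $I_J$ for the set of indices $(j,k)$ with $j<J$, and $y_J=(y_{jk})_{(j,k)\in I_J}$.

### 2.2 Definition of stable rules and examples

**Definition 2.1** An estimator is *$L$-stable* if it has the form $\sum_{(j,k)\in I_J}F_{jk}(y_J)\psi_{jk}$, where $J$ is finite and $F:\mathbb R^{I_J}\to\mathbb R^{I_J}$ satisfies

$$|F(y)-F(y')|\le L|y-y'|\quad\text{for all }y,y'.$$

A procedure is $L$-stable if each of its estimators is. Both $J$ and $F$ may depend on $\varepsilon$, but $L$ may not.

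Soft thresholding is 1-stable, as is least squares with any convex penalty. Hard, block and tree thresholding are discontinuous, so they are not stable. For keep-or-kill rules, the condition is placed instead on the statistics which make the decision.

**Definition 2.2** A *Euclidean μ-thresholding rule* with threshold constant $\kappa>0$ is a procedure

$$\hat f_{\mu,\kappa}=\sum_{(j,k)\in I_J}\mathbf 1\{\mu_{jk}(y_J)>\kappa\varepsilon\}\,y_{jk}\psi_{jk},$$

where $J$ and $\mu:\mathbb R^{I_J}\to\mathbb R_+^{I_J}$ may depend on $\varepsilon$, and

$$|\mu(y)-\mu(y')|\le|y-y'|\quad\text{for all }y,y'.\tag{2.1}$$

**Remark 2.1** Condition (2.3) of Autin (2008a) is (2.1) with the supremum norm on both sides. Neither condition implies the other. The statistic $|y_{jk}|$ and the quadratic mean over disjoint blocks satisfy both.

## 3 Maxisets associated with stable rules

### 3.1 Losses

We first work in $\mathbb R^n$.

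**Definition 3.1** A norm $\|\cdot\|$ on $\mathbb R^n$ is *of $\mathbb L_p$ type* if, for some measure $\nu$ on $\mathbb R^n$,

$$\|x\|^p=\int|\langle g,x\rangle|^p\,\nu(dg).\tag{3.1}$$

This covers all weighted $\ell_p$ norms and all $n$-dimensional subspaces of $\mathbb L_p$, in any basis. For a measurable map $\delta:\mathbb R^n\to\mathbb R^n$ and $Z\sim\mathcal N(0,I_n)$, put

$$R_\sigma(\delta,\theta)=\mathbb E\|\delta(\theta+\sigma Z)-\theta\|^p .$$

Finally, let $K_p=2$ for $1\le p\le2$, and $K_p=\big(2+\sqrt{(p-1)/2}\big)^p$ for $p>2$.

### 3.2 Main result

**Theorem 3.1** *Let $0<\varepsilon<\sigma$, $1\le p<\infty$ and $L^*=\sigma/(\sigma-\varepsilon)$.*

(i) *Let the loss be $|x|^2$. For every $n$ and every estimator $\delta$, there is an $L^*$-Lipschitz map $F$, which is the gradient of a convex function, such that*

$$R_\varepsilon(F,\theta)\le R_\sigma(\delta,\theta)\quad\text{for all }\theta\in\mathbb R^n.$$

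(ii) *For every $n$, every norm of $\mathbb L_p$ type and every estimator $\delta$, there is a $2L^*$-Lipschitz map $F$ such that*

$$R_\varepsilon(F,\theta)\le K_p\,R_\sigma(\delta,\theta)\quad\text{for all }\theta\in\mathbb R^n.$$

(iii) *Let the loss be $\sum_i|x_i|^p$, and let $L<L^*$ and $K<\infty$. For all large $n$ there is an estimator $\delta$ such that no $L$-Lipschitz map $F$ satisfies $R_\varepsilon(F,\theta)\le KR_\sigma(\delta,\theta)$ for all $\theta$.*

*All Lipschitz constants refer to the Euclidean norm.*

**Remark 3.1** If $\varepsilon^2=1/N$, part (i) says that $L$-Lipschitz estimators with $N$ observations do as well as arbitrary estimators with $(1-1/L)^2N$ observations, for any $L>1$. By (iii), this fraction cannot be increased.

**Remark 3.2** Write $F=\nabla\Psi$ in (i), and let $\Psi^*$ be the convex conjugate of $\Psi$. Then $F(y)$ minimizes $\frac12|y-x|^2+\mathrm{pen}(x)$, where $\mathrm{pen}=\Psi^*-\frac12|\cdot|^2$. So $F$ is a penalized least squares estimator whose criterion is $(1-\varepsilon/\sigma)$-strongly convex.

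*Proof of Theorem 3.1* By scaling we may take $\varepsilon=1$. Put $a=1/\sigma\in(0,1)$ and $\tau=1-a$, so that $L^*=1/\tau$. For a random variable, $\|\cdot\|_q$ denotes the norm of $\mathbb L_q(\mathbb P)$.

**Step 1: reduction to finite priors.** We use a standard argument of decision theory.

**Lemma 3.1** *Let $\mathcal C$ be a convex set of $L$-Lipschitz maps, closed under locally uniform convergence, and let $r:\mathbb R^n\to[0,\infty]$. Suppose that for every finitely supported probability $\pi$ some $F\in\mathcal C$ satisfies $\int R_1(F,\theta)\,d\pi\le\int r\,d\pi$. Then some $F\in\mathcal C$ satisfies $R_1(F,\theta)\le r(\theta)$ for all $\theta$.*

*Proof* We may assume that $r(\theta_0)<\infty$ for some $\theta_0$. Let $\Theta$ be a finite subset of $\{r<\infty\}$, and let $S$ be the set of $x\in\mathbb R^\Theta$ such that some $F\in\mathcal C$ has $R_1(F,\theta)\le x_\theta$ on $\Theta$. This set is convex because the loss is convex.

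If $r|_\Theta$ were outside the closure of $S$, there would be a vector $\pi\neq0$ with $\inf_S\langle\pi,x\rangle>\langle\pi,r\rangle$. Since $S$ is stable under increasing coordinates, $\pi$ would be nonnegative. After normalization this contradicts the hypothesis.

The set $\mathcal C_0=\{F\in\mathcal C:R_1(F,\theta_0)\le r(\theta_0)+1\}$ is closed by Fatou's lemma, and $F(\theta_0)$ is bounded on it. It is therefore compact, by the Arzelà–Ascoli theorem. Its closed subsets $\{R_1(F,\theta)\le r(\theta)+\eta\}$, for $\theta\in\mathbb R^n$ and $\eta>0$, have the finite intersection property by the above. Any $F$ in their intersection will do. □

Until Step 6, we fix a prior $\pi$ with finite support $\Theta$ and let $\theta\sim\pi$. For $a\le b\le1$, let $Y_b$ be a random vector with conditional law $\mathcal N(b\theta,I_n)$ given $\theta$, and let $q_b$ be its density. The observation at level 1 is $Y_1$ and the observation at level $\sigma$ is $Y_a/a$. We shall couple the vectors $Y_b$ in different ways.

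Given $Y_b=y$, the posterior weights are proportional to

$$\pi(\theta)\exp\big(b\langle\theta,y\rangle-b^2|\theta|^2/2\big).$$

Denote posterior moments by $\mathbb E_{b,y}$, $\mathrm{Var}_{b,y}$ and $\mathrm{Cov}_{b,y}$. For any function $h:\Theta\to\mathbb R$, put

$$v_b(y)=\mathbb E_{b,y}\,\theta,\qquad h_b(y)=\mathbb E_{b,y}\,h(\theta),\qquad V_b(y)=\mathrm{Var}_{b,y}\,h(\theta).$$

These functions are smooth in $(b,y)$, and their derivatives in $y$ of every order are bounded. Differentiation gives

$$\nabla h_b(y)=b\,\mathrm{Cov}_{b,y}\big(\theta,h(\theta)\big),\qquad Dv_b(y)=b\,\mathrm{Cov}_{b,y}(\theta,\theta).\tag{3.2}$$

Thus $v_b$ is the gradient of a convex function. In particular it is monotone:

$$\langle v_b(x)-v_b(x'),x-x'\rangle\ge0.\tag{3.3}$$

**Step 2: proof of (i).** Write $v_a=\nabla\Phi$, and let $x(y)$ minimize $\Phi(x)+|y-x|^2/(2\tau)$. Put $F(y)=v_a(x(y))$, so that

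$$y=x(y)+\tau F(y).$$

The map $F$ is the gradient of the minimal value, which is a convex function of $y$ (Moreau 1965). By (3.3), the increments of $x(\cdot)$ and of $F$ have a nonnegative inner product. Hence $|y-y'|\ge\tau|F(y)-F(y')|$.

Take $Y_b=b\theta+Z$ with a single $Z$. Then $x(Y_1)-Y_a=\tau(\theta-F(Y_1))$, and (3.3) gives

$$\big\langle F(Y_1)-v_a(Y_a),\ \theta-F(Y_1)\big\rangle\ge0 .$$

It follows that $|\theta-F(Y_1)|\le|\theta-v_a(Y_a)|$. Since $v_a(Y_a)$ is the posterior mean at level $\sigma$,

$$\mathbb E|F(Y_1)-\theta|^2\le\mathbb E|\delta(Y_a/a)-\theta|^2 .$$

Lemma 3.1, applied to the $L^*$-Lipschitz gradients of convex functions, proves (i).

**Step 3: the estimator for (ii).** Let $c\mapsto X^b_c(y)$ be the solution on $[a,1]$ of

$$\frac{d}{dc}X_c=v_c(X_c),\qquad X_b=y .$$

Direct differentiation shows that $\partial_bq_b+\mathrm{div}(q_bv_b)=0$. By Liouville's formula, $q_c(X^b_c(y))\det DX_c^b(y)$ does not depend on $c$. Therefore

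$$X^b_c(Y_b)\ \text{ has the same law as }\ Y_c.\tag{3.4}$$

Our estimator is the mean velocity along the trajectory that ends at the observation:

$$F(y)=\frac1\tau\int_a^1v_c\big(X_c^1(y)\big)\,dc=\frac{y-X^1_a(y)}{\tau}.\tag{3.5}$$

By (3.3), the distance between two trajectories is nondecreasing in $c$. So $X_a^1$ is 1-Lipschitz and $F$ is $(2/\tau)$-Lipschitz. We shall prove that, for every $g\in\mathbb R^n$,

$$\mathbb E|\langle g,F(Y_1)-\theta\rangle|^p\le K_p\,\mathbb E|\langle g,\delta(Y_a/a)-\theta\rangle|^p.\tag{3.6}$$

Integrating (3.6) against $\nu$ and applying Lemma 3.1 to all $(2/\tau)$-Lipschitz maps then gives (ii).

For $h:\Theta\to\mathbb R$ put $u_b(y)=\int_a^bh_c(X_c^b(y))\,dc$. This function is smooth, with bounded first and second derivatives in $y$, and

$$\partial_bu_b+\langle v_b,\nabla u_b\rangle=h_b,\qquad u_a=0.\tag{3.7}$$

When $h=\langle g,\cdot\rangle$, we have $u_1=\tau\langle g,F\rangle$. The next lemma controls $\nabla u_b$ by the posterior variance of $h$ alone, however uncertain the rest of $\theta$ may be. This is why the dimension does not appear.

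**Lemma 3.2** *Let $(x_c)_{a\le c\le1}$ be a trajectory of the flow and $\zeta_c=\nabla u_c(x_c)$. Then*

$$|\zeta_b|^2\le\frac12\int_a^bc\,V_c(x_c)\,dc\qquad(a\le b\le1),\tag{3.8}$$

$$\int_a^1\mathrm{Cov}_{c,x_c}\big(\langle\zeta_c,\theta\rangle,h(\theta)\big)\,dc\ge0.\tag{3.9}$$

*Proof* Differentiate (3.7) in $y$ and use (3.2). This gives $\zeta_a=0$ and

$$\frac{d\zeta_c}{dc}=c\,\mathrm{Cov}_{c,x_c}\big(\theta,\ h(\theta)-\langle\zeta_c,\theta\rangle\big).$$

Hence

$$\frac1{2c}\frac{d|\zeta_c|^2}{dc}=\mathrm{Cov}_{c,x_c}\big(\langle\zeta_c,\theta\rangle,h(\theta)\big)-\mathrm{Var}_{c,x_c}\langle\zeta_c,\theta\rangle .$$

By the Cauchy–Schwarz inequality the right side is at most $V_c(x_c)/4$, which proves (3.8). The same identity shows that the integral in (3.9) is at least

$$\int_a^1\frac1{2c}\frac{d|\zeta_c|^2}{dc}\,dc=\frac{|\zeta_1|^2}2+\int_a^1\frac{|\zeta_c|^2}{2c^2}\,dc\ge0.\qquad\square$$

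We also need to compare the posterior at $b$ with an arbitrary estimator at $a$.

**Lemma 3.3** *Let $q\ge2$, let $k$ be measurable, and put $r=\|h(\theta)-k(Y_a)\|_q$. For $a\le b\le1$,*

$$\|h(\theta)-h_b(Y_b)\|_q\le2r,\qquad\|V_b(Y_b)\|_{q/2}\le r^2.$$

*Proof* Assume $r<\infty$. The statement does not depend on the coupling, so we obtain $Y_a/a$ by adding independent Gaussian noise to $Y_b/b$. The posterior given $(Y_a,Y_b)$ is then the posterior given $Y_b$. With $\Delta=h(\theta)-k(Y_a)$, we get

$$h(\theta)-h_b(Y_b)=\Delta-\mathbb E[\Delta\mid Y_a,Y_b],\qquad V_b(Y_b)\le\mathbb E[\Delta^2\mid Y_a,Y_b].$$

Jensen's inequality finishes the proof. □

**Step 4: proof of (3.6) for $1\le p\le2$.** Take again $Y_b=b\theta+Z$, and let $h$ be arbitrary. By (3.7),

$$\frac d{db}u_b(Y_b)=h_b(Y_b)+\big\langle\nabla u_b(Y_b),\ \theta-v_b(Y_b)\big\rangle .$$

Multiply by $h(\theta)$ and take expectations, conditioning first on $Y_b$:

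$$\frac d{db}\mathbb E\big[h(\theta)u_b(Y_b)\big]=\mathbb Eh(\theta)^2-\mathbb EV_b(Y_b)+\mathbb E\,G_b(Y_b),$$

where $G_b(y)=\mathrm{Cov}_{b,y}(\langle\nabla u_b(y),\theta\rangle,h(\theta))$. By (3.4), we may replace $Y_b$ by $X_b^1(Y_1)$ in the last term. Its integral over $[a,1]$ is then nonnegative by (3.9). Using Lemma 3.3 with $q=2$, we obtain, for every measurable $k$,

$$\frac1\tau\mathbb E\big[h(\theta)u_1(Y_1)\big]\ge\mathbb Eh(\theta)^2-\mathbb E\big(h(\theta)-k(Y_a)\big)^2.\tag{3.10}$$

Now draw $\tilde\theta$ as follows, given $(\theta,Z)$. Choose $c$ uniformly in $[a,1]$, and sample from the posterior associated with the pair $(c,X_c^1(Y_1))$. By (3.4), $\tilde\theta$ has law $\pi$. By construction,

$$\mathbb E[h(\tilde\theta)\mid\theta,Z]=u_1(Y_1)/\tau,\qquad\mathbb E[\tilde\theta\mid\theta,Z]=F(Y_1).$$

So (3.10) says that, for all $h$ and $k$,

$$\mathbb E\big(h(\tilde\theta)-h(\theta)\big)^2\le2\,\mathbb E\big(k(Y_a)-h(\theta)\big)^2.\tag{3.11}$$

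Apply (3.11) to $h(\theta)=\cos(t\langle g,\theta\rangle)$ and $k(y)=\cos(t\langle g,\delta(y/a)\rangle)$, then to the corresponding sines, and add. This gives

$$\mathbb E\big[1-\cos(t\langle g,\tilde\theta-\theta\rangle)\big]\le2\,\mathbb E\big[1-\cos(t\langle g,\delta(Y_a/a)-\theta\rangle)\big].$$

For $p<2$, the function $|x|^p$ is a positive multiple of $\int_0^\infty(1-\cos tx)\,t^{-1-p}dt$. Hence

$$\mathbb E|\langle g,\tilde\theta-\theta\rangle|^p\le2\,\mathbb E|\langle g,\delta(Y_a/a)-\theta\rangle|^p .$$

For $p=2$ this is (3.11) with $h=\langle g,\cdot\rangle$. Jensen's inequality, conditionally on $(\theta,Z)$, now gives (3.6).

**Step 5: proof of (3.6) for $p>2$.** Let $h=\langle g,\cdot\rangle$ and $r=\|\langle g,\delta(Y_a/a)-\theta\rangle\|_p$. Let $B$ be a Brownian motion in $\mathbb R^n$ independent of $\theta$. We now use the coupling

$$S_t=t\theta+B_t,\qquad Y_b=S_{b^2}/b .$$

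The conditional mean of $\theta$ given $(S_t)_{t\le b^2}$ is $v_b(Y_b)$. By the innovation theorem, $S_t-\int_0^t\mathbb E[\theta\mid S_w,w\le s]\,ds$ is a Brownian motion in the filtration of $S$ (Liptser and Shiryaev 2001, Chap. 7). After the change of time $t=b^2$, this reads

$$dY_b=\big(2v_b(Y_b)-Y_b/b\big)\,db+\sqrt{2/b}\;dW_b$$

for a Brownian motion $W$.

We also have $Y_b=b(\theta+\tilde B_{b^{-2}})$, where $\tilde B_s=sB_{1/s}$ is a Brownian motion independent of $\theta$. So the reversed process $\tilde Y_t=Y_{1-t}$, $0\le t\le\tau$, satisfies

$$d\tilde Y_t=-(\tilde Y_t/b)\,dt+\sqrt{2/b}\;d\tilde W_t,\qquad b=1-t,$$

where $\tilde W$ is a Brownian motion in the reversed filtration. Itô's formula in the two directions gives

$$u_1(Y_1)=\int_a^1\Big(\partial_bu_b+\big\langle2v_b-Y_b/b,\nabla u_b\big\rangle+\frac{\Delta u_b}b\Big)db+M,$$

$$-u_1(Y_1)=\int_a^1\Big(-\partial_bu_b-\big\langle Y_b/b,\nabla u_b\big\rangle+\frac{\Delta u_b}b\Big)db+\tilde M .$$

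Here $\Delta$ is the Laplacian, all functions are evaluated at $Y_b$, and $M,\tilde M$ are the stochastic integrals of $\sqrt{2/b}\,\nabla u_b(Y_b)$ against $W$ and $\tilde W$. Subtracting and using (3.7), we find

$$u_1(Y_1)=\int_a^1h_b(Y_b)\,db+\frac{M-\tilde M}2.\tag{3.12}$$

For a stochastic integral $N_t=\int_0^t\langle H_s,dW_s\rangle$ with bounded integrand, Itô's formula and Hölder's inequality give

$$\frac d{dt}\|N_t\|_p^p\le\frac{p(p-1)}2\|N_t\|_p^{p-2}\,\big\||H_t|\big\|_p^2 .$$

Hence $\|N_t\|_p^2\le(p-1)\int_0^t\||H_s|\|_p^2\,ds$. By (3.8), Minkowski's inequality, (3.4) and Lemma 3.3,

$$\big\||\nabla u_b(Y_b)|\big\|_p^2\le\frac12\int_a^bc\,\|V_c(Y_c)\|_{p/2}\,dc\le\frac{b^2-a^2}4\,r^2 .$$

So both $\|M\|_p^2$ and $\|\tilde M\|_p^2$ are at most

$$(p-1)r^2\int_a^1\frac{b^2-a^2}{2b}\,db\le(p-1)r^2\int_a^1(b-a)\,db=\frac{p-1}2\,r^2\tau^2.$$

Divide (3.12) by $\tau$, subtract $h(\theta)$, and apply Lemma 3.3 to the integral. We get

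$$\|\langle g,F(Y_1)-\theta\rangle\|_p\le\Big(2+\sqrt{(p-1)/2}\Big)r .$$

This is (3.6), and (ii) is proved.

**Step 6: proof of (iii).** Since $L(1-a)<1$, we can choose $0<b'<b<a$ such that

$$3\gamma:=1-L(1-b')>0 .$$

Put $\lambda=\sqrt{2\log n}$ and $D=\lambda/b$. Let $e_1,\dots,e_n$ be the canonical basis, and let $\delta(y)=De_i$, where $i$ is the index of the largest coordinate of $y$. Since $D/\sigma=(a/b)\lambda$ and $a/b>1$, this estimator recovers $De_i$ at level $\sigma$ with probability tending to 1. Hence $\max_iR_\sigma(\delta,De_i)=o(D^p)$.

Suppose that, for infinitely many $n$, an $L$-Lipschitz map $F$ satisfies the inequality in (iii). Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $Z$, and put

$$Y=De_I+Z,\qquad Y'=b'De_I+Z .$$

We always have $|F(Y')-F(Y)|\le(1-3\gamma)D$. With probability tending to 1, all coordinates of $F(Y)-De_I$ are at most $\gamma D$ in absolute value. On that event, the list

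$$\{j:F_j(Y')\ge2\gamma D\}$$

contains $I$. Each of its other members satisfies $|F_j(Y')-F_j(Y)|\ge\gamma D$, so it has at most $m=1+\lfloor\gamma^{-2}\rfloor$ elements.

Given $Y'$, the probability that $I=j$ is proportional to $\exp(b'DY'_j)$. The best list of size $m$ therefore consists of the $m$ largest coordinates of $Y'$. But $Y'_I/\lambda\to b'/b<1$ in probability, while the $m$-th largest of the other coordinates, divided by $\lambda$, tends to 1. So even the best list contains $I$ with probability tending to 0, a contradiction. □

**Remark 3.3** For a given prior, the estimator (3.5) depends neither on $p$ nor on the norm. The estimator in (ii) may depend on both, through Lemma 3.1.

### 3.3 Embeddings of maxisets

We return to the white noise model.

**Theorem 3.2** *Let $1\le p<\infty$, $0<\varepsilon<\sigma$ and $A,\eta>0$. For every estimator $\hat f$ there is a $2\sigma/(\sigma-\varepsilon)$-stable estimator $\tilde f$ such that*

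$$\mathcal R_\varepsilon(\tilde f,f)^{1/p}\le K_p^{1/p}\,\mathcal R_\sigma(\hat f,f)^{1/p}+\eta$$

*whenever $\|f\|_{\mathbb L_2}\le A$ and $\|f\|_{\mathcal B^0_{p,p}}\le A$. If $p=2$, one can take $\tilde f$ to be $\sigma/(\sigma-\varepsilon)$-stable and replace $K_p$ by 1.*

*Proof* Write $\|\cdot\|$ for the Besov norm and $\mathbb P_f$ for the law of the data at level $\sigma$. Replacing $\hat f$ by 0 when $\|\hat f\|>2A$ does not increase the loss at the functions considered. We may therefore assume that $\hat f$ is bounded.

Let $P_J$ be the projection on the levels $j<J$, and put $\delta_J=P_J\,\mathbb E_0[\hat f\mid y_J]$. By martingale convergence and dominated convergence, $\mathbb E_0\|\delta_J-\hat f\|^{2p}\to0$. The density $d\mathbb P_f/d\mathbb P_0$ has second moment $\exp(\|f\|_{\mathbb L_2}^2/\sigma^2)$, so

$$\mathbb E_f\|\delta_J-\hat f\|^p\le e^{A^2/(2\sigma^2)}\big(\mathbb E_0\|\delta_J-\hat f\|^{2p}\big)^{1/2}.$$

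Fix $J$ such that the right side is at most $\eta^p/K_p$.

The risk of $\delta_J$ is the sum of $\|f-P_Jf\|^p$ and of its risk in $\mathbb R^{I_J}$ for a weighted $\ell_p$ norm. Theorem 3.1(ii) thus gives a stable estimator with $\mathcal R_\varepsilon(\tilde f,f)\le K_p\mathcal R_\sigma(\delta_J,f)$. Minkowski's inequality completes the proof. For $p=2$ the norm is Euclidean, and we use Theorem 3.1(i) instead. □

**Corollary 3.1** *Let $1\le p<\infty$ and $L>2$, or let $p=2$ and $L>1$. For every procedure $\hat f$ there is an $L$-stable procedure $\tilde f$ such that*

$$\mathrm{MS}(\hat f,\rho)\subset\mathrm{MS}(\tilde f,\rho)\quad\text{for every doubling rate }\rho .$$

*Proof* Apply Theorem 3.2 to $\hat f_\sigma$ with $A=1/\varepsilon$ and $\eta=e^{-1/\varepsilon}$. Take $\sigma=\varepsilon L/(L-2)$ in the first case and $\sigma=\varepsilon L/(L-1)$ in the second. A doubling rate satisfies $\rho(\sigma)=O(\rho(\varepsilon))$. It is also bounded below by a power of $\varepsilon$ near 0, so $\eta^p=O(\rho(\varepsilon))$. □

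**Remark 3.4** Constants $L<1$ are useless. Suppose that an $L$-stable procedure is consistent at both $f$ and $f'$. Use the same noise for both functions and pass to the limit on each finite set of coefficients. This gives $\|f-f'\|_{\mathbb L_2}\le L\|f-f'\|_{\mathbb L_2}$, so $f=f'$ if $L<1$.

**Remark 3.5** The case $L>2$ of the corollary also holds for the $\mathbb L_p([0,1])$ risk and $f\in\mathbb L_2\cap\mathbb L_p$, provided that the $P_J$ converge strongly to the identity on $\mathbb L_p$, with norms at most $\Lambda$. Indeed, the norm induced on $\mathbb R^{I_J}$ has the form (3.1). Moreover $\|\delta_J-P_Jf\|\le\Lambda\|\delta_J-f\|$ and $\|f-P_Jf\|\le(1+\Lambda)\|\delta_J-f\|$. The proof of Theorem 3.2 then applies, with $K_p^{1/p}$ replaced by $\Lambda K_p^{1/p}+\Lambda+1$.

## 4 Applications of the results

### 4.1 On μ-thresholding rules

A keep-or-kill procedure has the form $\sum\gamma_{jk}y_{jk}\psi_{jk}$, where the $\gamma_{jk}\in\{0,1\}$ are arbitrary measurable functions of the data. The ideal risk of Donoho and Johnstone (1994) leads to the weak-type space

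$$W_p(\rho)=\Big\{f:\ \limsup_{\varepsilon\to0}\rho(\varepsilon)^{-1}\sum_j2^{j(\frac p2-1)}\sum_k\min(|\beta_{jk}|,\varepsilon)^p<\infty\Big\}.$$

The next theorem shows that membership of this space is the only obstacle faced by Euclidean μ-thresholding rules.

**Theorem 4.1** *Let $1\le p<\infty$ and let $\hat f$ be any procedure. There are maps $\mu$ satisfying (2.1) such that, for every $\kappa>0$ and every doubling rate $\rho$,*

$$\mathrm{MS}(\hat f,\rho)\cap W_p(\rho)\ \subset\ \mathrm{MS}(\hat f_{\mu,\kappa},\rho)\ \subset\ W_p(\rho).$$

*If $\hat f$ is a keep-or-kill procedure, then $\mathrm{MS}(\hat f,\rho)\subset\mathrm{MS}(\hat f_{\mu,\kappa},\rho)$.*

Thresholds usually carry a logarithm because of a union bound over the coefficients. The following lemma replaces that bound. Below, $C$ and $c$ denote positive constants depending only on $p$ and $\kappa$.

**Lemma 4.1** *If $m:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\xi\sim\mathcal N(0,1)$, then*

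$$\mathbb E\,|\xi|^p\mathbf 1\{m(\xi)>\kappa\}\le C\,\mathbb P\big(m(\xi)>\kappa/2\big).$$

*Proof* We may assume that $\{m\ge\kappa\}$ is nonempty. Let $t$ be a point of this set with smallest modulus. By symmetry we may take $t\ge0$. The left side is at most $C(1+t)^pe^{-t^2/2}$. On the other hand, $m>\kappa/2$ on $(t-\kappa/2,t-\kappa/4)$, and this interval has probability at least $ce^{-t^2/2+\kappa t/4}$. The ratio of these two bounds is bounded in $t$. □

*Proof of Theorem 4.1* The error of a keep-or-kill rule on a coefficient is either $|\beta_{jk}|$ or $\varepsilon|\xi_{jk}|$. It is therefore at least $\min(|\beta_{jk}|,\varepsilon)\min(|\xi_{jk}|,1)$. So the maxiset of every keep-or-kill rule lies in $W_p(\rho)$, and only the first inclusion remains to be proved.

Let $\tilde f$ be the 4-stable procedure given by Corollary 3.1, with coefficients $F_{jk}$. Put $\mu_{jk}=|F_{jk}|/4$, so that (2.1) holds. Fix $i=(j,k)\in I_J$ and write $d_i=F_i(y_J)-\beta_i$.

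If the coefficient is killed and $|\beta_i|>8\kappa\varepsilon$, then $|d_i|\ge|\beta_i|/2$. Hence

$$|\beta_i|^p\mathbf 1\{\mu_i\le\kappa\varepsilon\}\le2^p|d_i|^p+C\min(|\beta_i|,\varepsilon)^p .$$

For the error made by keeping it, apply Lemma 4.1 to $\xi_i\mapsto\mu_i/\varepsilon$, with the other coordinates fixed:

$$\begin{aligned}
\varepsilon^p\,\mathbb E|\xi_i|^p\mathbf 1\{\mu_i>\kappa\varepsilon\}&\le C\varepsilon^p\,\mathbb P(|F_i|>2\kappa\varepsilon)\\
&\le C\varepsilon^p\big(\mathbf 1\{|\beta_i|>\kappa\varepsilon\}+\mathbb P(|d_i|>\kappa\varepsilon)\big)\\
&\le C\big(\min(|\beta_i|,\varepsilon)^p+\mathbb E|d_i|^p\big).
\end{aligned}$$

At the levels $j\ge J$, the two estimators $\hat f_{\mu,\kappa}$ and $\tilde f$ both vanish. Summing over all indices, we obtain

$$\mathcal R_\varepsilon(\hat f_{\mu,\kappa},f)\le C\,\mathcal R_\varepsilon(\tilde f,f)+C\sum_j2^{j(\frac p2-1)}\sum_k\min(|\beta_{jk}|,\varepsilon)^p .$$

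The inclusion now follows from Corollary 3.1. □

### 4.2 On deviations and perturbed data

Stability also turns a bound on the mean quadratic risk into a Gaussian deviation bound that survives corruption of the data.

**Proposition 4.1** *Let $p=2$ and $L=\sigma/(\sigma-\varepsilon)$, and let $\tilde f$ be the $L$-stable estimator of Theorem 3.2. Let $\|f\|_{\mathbb L_2}\le A$ and $x>0$. At noise level $\varepsilon$, with probability at least $1-e^{-x}$, we have simultaneously for all $w\in\mathbb R^{I_J}$*

$$\|\tilde f(y_J+w)-f\|_{\mathbb L_2}\le\mathcal R_\sigma(\hat f,f)^{1/2}+\eta+L\big(\varepsilon\sqrt{2x}+|w|\big).$$

*Proof* The quantity $\|\tilde f(y_J)-f\|_{\mathbb L_2}$ is an $L\varepsilon$-Lipschitz function of the noise. Its mean is bounded by Theorem 3.2, so the Gaussian concentration inequality gives the case $w=0$. A perturbation moves the estimate by at most $L|w|$. □

To conclude, for the Besov risk and doubling rates, Euclidean stability with any constant $L>2$ costs nothing in the maxiset sense. The proofs do not provide an efficient algorithm, and the number of levels used depends on the procedure to be matched. For general losses of $\mathbb L_p$ type, we locate the best Lipschitz constant only between $\sigma/(\sigma-\varepsilon)$ and twice that value. The supremum-norm loss is not covered.
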